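# On the weighted mean of the Chebyshev and the Halley methods at a singular root

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean of the Halley and the Chebyshev methods with weights $\alpha$ and $1-\alpha$ converges cubically at regular roots. We study it at a simple singular root of a $C^4$ operator between real Banach spaces, for starting points in a cone around the kernel. The convergence is linear if $-15<\alpha<33$ and $\alpha\ne9$. For $\alpha=9$ it is superlinear on one half of the cone, under two nondegeneracy conditions that are generic in finite dimension. However, there need not be a single order. Under conditions that are generic for two equations in two unknowns, the R-orders attained from an explicit open set of starting points fill exactly the interval $\big[((\sqrt{57}-1)/2)^{1/2},\,2\sqrt2-1\big]$. Finally, a variable weight gives any prescribed Q-order in $(1,2\sqrt2-1)$ at every simple singular root.

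*Mathematics Subject Classification:* 65J15, 65H10, 37E05.

*Key words and phrases:* Chebyshev's method, Halley's method, singular roots, order of convergence, interval maps.

## 1. Introduction

Let $X$ and $Y$ be real Banach spaces and let $F$ be a smooth operator from an open subset of $X$ into $Y$. To approximate a solution $x^*$ of

$$F(x)=0,\tag{1}$$

Ezquerro and Hernández [3] considered the iterations

$$x_{n+1}=\alpha H_1(x_n)+(1-\alpha)H_0(x_n),\qquad n\ge0.\tag{2}$$

Here $H_0$ and $H_1$ are the Chebyshev and the Halley operators,

$$H_0(x)=x-\big(I+\tfrac12L_F(x)\big)u(x),\qquad H_1(x)=x-\big(I-\tfrac12L_F(x)\big)^{-1}u(x),$$

with $u(x)=F'(x)^{-1}F(x)$ and $L_F(x)=F'(x)^{-1}F''(x)u(x)$. Their analysis covers $\alpha\in(-15,2)$. When the majorizing quadratic polynomial has a double root, they find that each step multiplies its error by $(9-\alpha)/24$ ([3], Theorem 2.5(b)).

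This factor vanishes at $\alpha=9$, outside their interval, which suggests two questions. Does the weight $9$ give superlinear convergence for an operator equation with $F'(x^*)$ singular? If so, what is the order?

The scalar formula does not settle them. In several variables, $F'$ is singular on a hypersurface through $x^*$, and a step that removes the leading error may land on it. At a simple singular root, Newton's method converges with ratio $1/2$ in a cone or a starlike domain ([1], [5], [13]). Superlinear convergence has been obtained by combining Newton steps with carefully shortened extrapolations ([2], [8], [9], [11]), by tensor models with memory [4], and by homotopy endgames [7]. Methods that identify the kernel of $F'(x^*)$ can reach order two [10]. All these accelerations are designed for singular problems, whereas (2) is a fixed third-order formula with no memory, safeguard or rank decision.

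We answer the first question affirmatively under nondegeneracy conditions (Theorem 2.1). The main result is the answer to the second. Under the conditions of Theorem 2.4, the order depends on the starting point, and its values on an explicit open set are exactly the numbers between

$$\rho_-=\sqrt{\frac{\sqrt{57}-1}{2}}=1.8096\ldots\qquad\text{and}\qquad\rho_+=2\sqrt2-1=1.8284\ldots$$

The reason is that the exponents of the two components of the error follow a chaotic map of an interval. Passing to exponents is a familiar device in the dynamics of rational maps, see for instance [6]. We do not know of an earlier result in which the orders of one classical iteration, applied to one polynomial system at one root, fill an interval.

Finally, we remove the nondegeneracy conditions by letting the weight vary (Theorem 2.7), and we give an example.

## 2. A convergence theorem at a singular root and corresponding orders

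Throughout, $x^*$ is a *simple singular root* of (1), in the following sense.

**(I)** $F$ is of class $C^4$ near $x^*$ and $F(x^*)=0$. The operator $A=F'(x^*)$ has kernel $\mathbb Rv$ and range $\ker\phi$, where $v\in X$, $\phi\in Y^*$ and $\phi F''(x^*)(v,v)=1$.

Put $B=F''(x^*)$ and $W=\{y\in X:\phi B(v,y)=0\}$. Then $X=\mathbb Rv\oplus W$, and $A$ maps $W$ isomorphically onto $\ker\phi$. For $y,y'\in W$, define

$$b(y,y')=\phi B(y,y'),\qquad Dy=(A|_W)^{-1}B(v,y),\qquad c=\phi F'''(x^*)(v,v,v).$$

For $\alpha=9$ we use two further conditions.

**(II)** $c\neq0$.

**(III)** $D$ is compact, and $y=0$ is the only vector of $W$ with $b(D^jy,D^jy)=0$ for all $j\ge0$.

Replacing $(v,\phi)$ by $(tv,\phi/t^2)$ multiplies $c$ by $t$. Whenever (II) is assumed, we normalize $v$ so that $c=-6$.

Both conditions are generic in finite dimension. Indeed, suppose that the products $d_id_j$, $i\le j$, of the eigenvalues of $D$ are distinct, and that $b(e_i,e_i)\ne0$ for its complex eigenvectors $e_i$. For $y=\sum y_ie_i$, the equations in (III) form a Vandermonde system, which gives $y_i^2b(e_i,e_i)=0$ for every $i$.

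We write points as

$$x=x^*+sv+y,\qquad y=sw\in W,\qquad r=\|w\|,\qquad\omega=\tfrac12b(w,w).$$

A subscript $n$ refers to $x_n$, and a superscript $+$ to the iterate following $x$. Let

$$K(\delta)=\{x:0<|s|\le\delta,\ r\le\delta\},\qquad K^+(\delta)=\{x\in K(\delta):s>0\}.$$

For a sequence converging to $x^*$, put

$$\underline\rho=\liminf_{n\to\infty}\big|\log\|x_n-x^*\|\big|^{1/n},\qquad\overline\rho=\limsup_{n\to\infty}\big|\log\|x_n-x^*\|\big|^{1/n}.$$

The number $\underline\rho$ is its R-order, see [12]. The letter $C$ denotes positive constants, and $\asymp$ means that the quotient of the two sides lies between two positive constants.

**Theorem 2.1.** *Assume (I).*

(a) *If $\alpha\in(-15,33)$, $\alpha\ne9$, and $\delta$ is small, then (2) is well defined and converges to $x^*$ for every $x_0\in K(\delta)$, with $r_n\to0$ and $s_{n+1}/s_n\to(9-\alpha)/24$. If $\alpha\notin[-15,33]$ and $\delta$ is small, no sequence (2) remains in $K(\delta)$.*

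(b) *Let $\alpha=9$ and assume also (II) and (III). If $\delta$ is small, then (2) is well defined for every $x_0\in K^+(\delta)$ and converges Q-superlinearly to $x^*$, with $\underline\rho\ge\sqrt3$.*

(c) *Under the assumptions of (b), the same conclusion holds for $x_0=x^*+s(v+w)$ whenever $\omega\notin\{0,-\frac12,-\frac32\}$ and $s\ne0$ is small enough, locally uniformly in $w$. If $2\le\dim X<\infty$, it therefore holds on a set of starting points of Lebesgue density one at $x^*$.*

Part (a) is the expected analogue of the results for Newton's method in [1] and [13]. The proof of the theorem rests on two lemmas, the first of which describes one step.

**Lemma 2.2.** *Assume (I) and fix $R\ge1$. If $|\alpha|\le R$, $r\le R$, $|3+2\omega|\ge1/R$ and $s\neq0$ is small enough, then the step (2) is defined at $x$ and, uniformly,*

$$s^+=s\,\psi_\alpha(\omega)+\frac{27-11\alpha}{432}\,cs^2+O\big(s^2(r+|s|)\big),\tag{3}$$

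$$y^+=s^2\Big[\frac{3-\alpha}{24}\,Dw+O(r^2+|s|)\Big],\tag{4}$$

*where*

$$\psi_\alpha(\omega)=\frac{1+2\omega}{3+2\omega}\cdot\frac{9-\alpha+4(\alpha-1)\omega^2}{8}.$$

*Proof.* Take $x^*=0$. The map $S(sv+y)=sB(v,v)+Ay$ is an isomorphism of $X$ onto $Y$, and (2) does not change if $F$ is replaced by $S^{-1}F$. In the coordinates $(s,y)$ we may thus assume that

$$F=\begin{pmatrix}\frac12s^2+\frac12b(y,y)+\frac c6s^3+\cdots\\[2pt] y+sDy+\frac12G(y,y)+\cdots\end{pmatrix},$$

with $G$ bounded and bilinear. The terms omitted in the first row are cubic terms containing $y$ and a remainder of order four. The second row has a remainder of order three.

Put $\lambda=\frac12-\omega$. Let $E_1$ denote any term that is $O(|s|r+s^2)$, and $E_2$ any term that is $O(|s|r^2+s^2)$. Note that $rE_1=E_2$ and $s\lambda=\frac12s+E_2$. With $\Delta=\operatorname{diag}(1/s,I)$, Taylor's formula gives

$$\Delta F(x)=s\begin{pmatrix}\frac12+\omega+\frac c6s+E_1\\ w+sDw+E_2\end{pmatrix},\qquad
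\Delta F'(x)=\begin{pmatrix}1+\frac c2s+E_1&b(w,\cdot)+O(s)\\ sDw+E_2&I+sD+E_1\end{pmatrix}.$$

The last operator differs by $O(s)$ from a triangular one with identity diagonal, so its inverse is uniformly bounded.

Write $u(x)=s(\mu,z)$. The second row of $F'(x)u=F(x)$ gives $z=w+E_1$. The first row then gives $(1+\frac c2s)\mu=\lambda+\frac c6s+E_1$. Returning to the second row, we obtain

$$\mu=\lambda-\tfrac c{12}s+E_1,\qquad z=w-\tfrac12sDw+E_2.\tag{5}$$

Consequently

$$\Delta F''(x)u=\begin{pmatrix}\lambda+\frac{5c}{12}s+E_1&b(w,\cdot)+O(s)\\ sDw+E_2&\frac12sD+E_1\end{pmatrix},$$

and the same elimination yields

$$L_F(x)=\begin{pmatrix}\lambda+\frac c6s+E_1&b(w,\cdot)+O(s)\\ \frac12sDw+E_2&\frac12sD+E_1\end{pmatrix}.$$

Since $2-\lambda=\frac12(3+2\omega)$, the operator $I-\frac12L_F(x)$ also has a uniformly bounded inverse. Using $\lambda^2+2\omega=(1-\lambda)^2$ and $\lambda+\omega=\frac12$, we find

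$$L_Fu=s\begin{pmatrix}(1-\lambda)^2+\frac c{24}s+E_1\\ \frac34sDw+E_2\end{pmatrix},\qquad
\big(I-\tfrac12L_F\big)^{-1}u=s\begin{pmatrix}\frac1{2-\lambda}-\frac c{27}s+E_1\\ w-\frac1{12}sDw+E_2\end{pmatrix}.$$

Hence

$$H_0(x)=s\begin{pmatrix}\frac{1-\lambda^2}2+\frac c{16}s+E_1\\ \frac18sDw+E_2\end{pmatrix},\qquad
H_1(x)=s\begin{pmatrix}\frac{1-\lambda}{2-\lambda}+\frac c{27}s+E_1\\ \frac1{12}sDw+E_2\end{pmatrix}.$$

The weighted mean gives (3) and (4), because $(1+\lambda)(2-\lambda)=\frac94-\omega^2$. □

For $\alpha=9$ we have $\psi_9(\omega)=\frac43\omega^2(1+O(\omega))$. Thus the term linear in $\omega$ disappears together with the constant term, and what remains is nonnegative. If $c=-6$ and $s>0$, the two leading terms of (3) cannot cancel. We can therefore fix a small $\delta_0\in(0,1)$ such that, on $K^+(\delta_0)$,

$$\tfrac12(s^2+s\omega^2)\le s^+\le2(s^2+s\omega^2)\le\tfrac1{16}s,\tag{6}$$

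$$y^+=-\tfrac14s^2\big[Dw+O(r^2+s)\big].\tag{7}$$

The ratio $r$ may still increase in a single step. The next lemma shows that (III) prevents it from doing so for long.

**Lemma 2.3.** *Let $\alpha=9$ and assume (I)–(III). If $\delta$ is small and $x_0\in K^+(\delta)$, then all iterates lie in $K^+(\delta_0)$, and $s_n\to0$, $r_n\to0$.*

*Proof.* The closure of $\{Dy:\|y\|=1,\ \|Dy\|\ge\frac12\}$ is compact and does not contain $0$. By (III), it is covered by the increasing open sets $\{z:\max_{0\le j<m}|b(D^jz,D^jz)|>1/m\}$. Hence there is $m\ge1$ such that

$$\|Dy\|\ge\tfrac12\|y\|\quad\Longrightarrow\quad\max_{1\le j\le m}|b(D^jy,D^jy)|\ge\frac{\|y\|^2}m.\tag{8}$$

By (6) and (7),

$$w^+=-\frac t4\big[Dw+O(r^2+s)\big],\qquad0<t=\frac{s^2}{s^+}\le\frac{2s}{s+\omega^2}\le2.\tag{9}$$

In particular, $r^+\le\Lambda(r+s)$ for some $\Lambda\ge1$.

We claim that there is $M\ge1$ with the following property: if $r_0$ is small and $r_0\ge Ms_0^{1/4}$, then $r_j\le r_0/2$ for some $1\le j\le m+1$. The constants in the proof of this claim do not depend on $M$.

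As $s_0\le r_0^4$, the points $x_0,\dots,x_{m+1}$ lie in $K^+(\delta_0)$ when $r_0$ is small, and

$$r_j\le Cr_0,\qquad w_{j+1}=-\tfrac14t_j\big[Dw_j+O(r_0^2)\big],\qquad0\le j\le m.$$

Suppose that $r_j>r_0/2$ for all $1\le j\le m+1$. The case $j=1$ gives $\|Dw_0\|\ge r_0/2$ for small $r_0$. Moreover $t_j\ge1/C$ for $j\le m$, so (9) gives

$$|\omega_j|\le Cs_j^{1/2}\le Cr_0^2/M^2.$$

By induction, $w_j=a_jD^jw_0+O(r_0^2)$ with $1/C\le|a_j|\le1$. Therefore

$$|b(D^jw_0,D^jw_0)|\le C(M^{-2}+r_0)\,r_0^2,\qquad1\le j\le m.$$

This contradicts (8) when $M$ is large and $r_0$ is small, and the claim follows.

Now put $\nu=\max\{r,\,4\Lambda Ms^{1/4}\}$. In one step, $s^{1/4}$ is at least halved and $\nu^+\le2\Lambda\nu$. If $r<Ms^{1/4}$, then $r^+\le2\Lambda Ms^{1/4}$, so $\nu^+\le\nu/2$. Otherwise the claim applies, provided that $\nu$ is small. In both cases $\nu$ is halved within $m+1$ steps, and grows at most by the factor $(2\Lambda)^{m+1}$ meanwhile. If $\nu_0$ is small, this argument can be repeated indefinitely. □

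*Proof of Theorem 2.1.* (a) Put $q=(9-\alpha)/24\neq0$. On $K(\delta)$ with $\delta$ small, Lemma 2.2 gives

$$s^+/s=q+O(r^2+|s|),\qquad r^+\le C|s|(r+|s|).$$

If $|q|<1$, the set $K(\delta)$ is invariant for small $\delta$, and the stated limits follow. If $|q|>1$, then $|s_n|$ grows geometrically as long as $x_n\in K(\delta)$.

(b) Lemma 2.3 gives convergence, with $\|x_n-x^*\|/s_n\to\|v\|$. By (6), $s_{n+1}/s_n\to0$.

To bound the order, put $h_n=\|y_n\|+s_n^{3/2}$, so that $h_n\le2s_n$. From (6), (7) and $\omega^2\le Cr^2$,

$$\tfrac12s^2\le s^+\le C\big(s^2+\|y\|^2/s\big),\qquad\|y^+\|\le C\big(s\|y\|+s^3\big).$$

One application gives $\frac12s_n^2\le s_{n+1}\le Ch_n^2/s_n$ and $\|y_{n+1}\|\le Cs_nh_n$. A second gives $s_{n+2}\le Ch_n^2$ and $\|y_{n+2}\|\le Ch_n^3$. Thus $h_{n+2}\le Ch_n^3$. Since $h_n\to0$ and $s_n\le h_n^{2/3}$, we obtain $\underline\rho\ge\sqrt3$.

(c) Here $\psi_9(\omega)$ is finite and nonzero, so Lemma 2.2 gives $|s_1|\asymp|s|$ and $r_1=O(s)$. Applied again, it gives $s_2=s_1^2(1+O(s))$ and $r_2=O(s)$. Hence $x_2\in K^+(\delta)$ for small $s$, locally uniformly in $w$.

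If $2\le\dim X<\infty$, then (III) forces $b\ne0$, so the excluded directions form a closed null set. Exhausting the other directions by compact sets proves the density statement. □

We now determine the orders exactly. For this, we replace (III) by the following condition.

**(IV)** There are $\gamma>0$ and a nonempty open set $Q\subset W\setminus\{0\}$, stable under multiplication by nonzero real numbers, such that every $y\in Q$ satisfies

$$|b(y,y)|\ge\gamma\|y\|^2,\qquad Dy+z\in Q\quad\text{for all }z\in W\text{ with }\|z\|\le\gamma\|y\|.$$

If $\dim X=2$, $b\ne0$ and $D\ne0$, then (III) holds, and (IV) holds with $Q=W\setminus\{0\}$.

Condition (IV) also holds in any dimension if $D$ has a simple dominant real eigenvalue whose eigenvector $e$ satisfies $b(e,e)\neq0$. This means that $De=de$ and $W=\mathbb Re\oplus W'$, where $W'$ is closed and invariant and $D|_{W'}$ has spectral radius less than $|d|$. Renorm $W'$ so that $\|D|_{W'}\|<|d|$, and take $Q=\{te+y':\|y'\|<\varepsilon|t|\}$ with $\varepsilon$ small.

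Under (IV), define the open set

$$U(\delta)=\{x:\ 0<s<\delta^5,\ \ w\in Q,\ \ s/\delta<r<\delta\}.$$

**Theorem 2.4.** *Let $\alpha=9$, assume (I), (II) and (IV), and let $\delta$ be small.*

(a) *For every $x_0\in U(\delta)$, the sequence (2) is well defined, converges to $x^*$, and satisfies*

$$\rho_-\le\underline\rho\le\overline\rho\le\rho_+.$$

(b) *Let $\rho_-\le\rho_1\le\rho_2\le\rho_+$ and let $e\in Q$ be a unit vector. For every small $s>0$, there is $p\in[\frac98,\frac{29}{24}]$ such that $x_0=x^*+sv+s^pe$ belongs to $U(\delta)$ and gives $\underline\rho=\rho_1$ and $\overline\rho=\rho_2$.*

*In particular, the set of R-orders attained from $U(\delta)$ is exactly $[\rho_-,\rho_+]$.*

We reduce the problem to the Lipschitz map of $[1,2]$ into itself given by

$$T(p)=\frac{p+1}{\min\{2,\,4p-3\}}.$$

It decreases on $[1,\frac54]$ and increases on $[\frac54,2]$. The orbit of its turning point begins with

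$$\tfrac54\mapsto\tfrac98\mapsto\tfrac{17}{12}\mapsto\tfrac{29}{24}.\tag{10}$$

**Lemma 2.5.** *Under the assumptions of Theorem 2.4, $U(\delta)$ is invariant and every sequence starting in it converges to $x^*$. The numbers $\sigma_n=-\log s_n$, $\eta_n=-\log\|y_n\|$ and $p_n=\eta_n/\sigma_n$ satisfy $p_n\in[1,2]$ and, uniformly in $n$ and $x_0$,*

$$\sigma_{n+1}=\min\{2\sigma_n,\ 4\eta_n-3\sigma_n\}+O(1),\qquad\eta_{n+1}=\sigma_n+\eta_n+O(1),\tag{11}$$

$$p_{n+1}=T(p_n)+O(1/\sigma_n).\tag{12}$$

*Proof.* Since $0\notin Q$, condition (IV) gives $\|Dw\|>\gamma r$ for $w\in Q$. On $U(\delta)$, the remainder in the brackets of (7) has norm at most $C\delta r\le\frac12\gamma r$. Hence $y^+\in Q$. As $|\omega|\asymp r^2$, we also have

$$s^+\asymp s^2+sr^4=s^2+\|y\|^4/s^3,\qquad\|y^+\|\asymp s\|y\|,\tag{13}$$

with constants independent of $\delta$. Now $s^{3/4}r\le s+r^4\le2\delta r$, so

$$r^+\asymp\frac{sr}{s+r^4}\le s^{1/4}<\delta^{5/4},\qquad\frac{r^+}{s^+}\asymp\frac r{(s+r^4)^2}\ge\frac1{4\delta^3}.$$

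Together with (6), this proves invariance and convergence for small $\delta$. From $s<r<1$ we get $p_n\in[1,2]$. Taking logarithms in (13) gives (11), and (12) follows by division. □

The map $T$ has the fixed point $p_+=(1+\sqrt2)/2=1.2071\ldots$, and $|T'|\ge\frac74$ on $(\frac98,\frac54)$. On $[\frac98,\frac{19}{16}]$ we have $T\ge\frac54$ and

$$T^2(p)=\frac{5p-2}{8p-6}.$$

There the derivative of this fraction has modulus at least $\frac87$, and its fixed point is $p_-=(11+\sqrt{57})/16=1.1593\ldots$ Both $p_+$ and $p_-$ are interior points of $J=[\frac98,\frac{29}{24}]$.

**Lemma 2.6.** *If an interval $I\subset[1,2]$ is a neighbourhood of $p_+$ or of $p_-$, then $T^m(I)\supset J$ for some $m\ge1$.*

*Proof.* Consider $p_+$ first. The intervals $T^j(I)$ contain $p_+$, and their lengths grow geometrically while they lie in $(\frac98,\frac54)$. One of them therefore contains $\frac98$ or $\frac54$. By (10), one of them contains $[\frac98,p_+]$. Its image contains $\frac54$ and $\frac{17}{12}$, so the next image contains $J$.

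For $p_-$, apply the same argument to $T^2$ on $(\frac98,\frac{19}{16})$, using $T^2(\frac{19}{16})=\frac98$. Some interval $T^{2j}(I)$ contains $[\frac98,p_-]$. Then $T^{2j+2}(I)$ contains $[p_-,\frac{29}{24}]$, which is a neighbourhood of $p_+$. □

*Proof of Theorem 2.4.* Let $k=(11+\sqrt{57})/4$, so that $2k-6=\rho_-^2$ and $5k-8=k\rho_-^2$. Define

$$V_n=\sigma_n+(2+2\sqrt2)\eta_n,\qquad Z_n=k\eta_n-\sigma_n.$$

Both are $\asymp\sigma_n$, and $\sigma_n=-\log\|x_n-x^*\|+O(1)\to\infty$. By (11),

$$V_{n+1}\le\rho_+V_n+O(1),\quad\text{with equality if }p_n\le\tfrac54.\tag{14}$$

If $p_n\le\frac54$, then $\eta_{n+2}=5\eta_n-2\sigma_n+O(1)$ and $\sigma_{n+2}\le8\eta_n-6\sigma_n+O(1)$. So in this case

$$Z_{n+2}\ge\rho_-^2Z_n+O(1),\quad\text{with equality if also }p_{n+1}\ge\tfrac54.\tag{15}$$

(a) The bound $\overline\rho\le\rho_+$ follows from (14).

For the lower bound, call $n$ *good* if $p_n\le1.21$. Since $T^3([1,2])=[\frac98,\frac{17}{12}]$, relation (12) gives $p_n\le\frac{17}{12}+o(1)$. On $[1.21,\frac{17}{12}]$ we have $T\le\frac{29}{24}<1.21$. Hence, of any two large consecutive indices, at least one is good.

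At a good index, (11) gives

$$\frac{Z_{n+1}}{Z_n}=\frac{(k-4)p_n+k+3}{kp_n-1}+o(1).$$

This fraction decreases with $p_n$ and exceeds $1.82>\rho_-$ at $p_n=1.21$. From a large good index, the next one is thus reached in one of two ways. Either it takes one step, and $Z$ is multiplied by at least $\rho_-$. Or it takes two steps, and by (15) $Z$ is multiplied by at least $\rho_-^2-o(1)$. Therefore $\underline\rho\ge\rho_-$.

(b) Choose closed intervals $I_\pm$ centred at $p_\pm$, contained in the interior of $J$, and so small that $I_-\subset(\frac98,\frac{19}{16})$ and $T(I_+)\subset(\frac98,\frac54)$. On each of them $T^2$ is monotone and expanding and fixes the centre. With Lemma 2.6, we obtain integers $m_\pm\ge1$ such that

$$I_\pm\subset\operatorname{int}T^2(I_\pm),\qquad I_\mp\subset\operatorname{int}T^{m_\pm}(I_\pm).\tag{16}$$

Let $\epsilon_0,\epsilon_1,\dots$ be any sequence of signs. Put $n_0=0$, and let $n_{j+1}-n_j$ equal $2$ if $\epsilon_{j+1}=\epsilon_j$ and $m_{\epsilon_j}$ otherwise.

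For small $s$, all points $x_0=x^*+sv+s^pe$ with $p\in J$ lie in $U(\delta)$. Each $p_n$ is then a continuous function of $p=p_0$. Since $\sigma_n\ge-\log s$, relation (12) gives

$$p_{n_{j+1}}=T^{\,n_{j+1}-n_j}(p_{n_j})+O(1/|\log s|),$$

uniformly in $j$, $p$ and the signs. Take $s$ so small that this error is less than the margins in the four inclusions (16).

Start with $P_0=I_{\epsilon_0}$, and suppose that $p_{n_j}$ maps a compact interval $P_j$ onto $I_{\epsilon_j}$. By the intermediate value theorem, $p_{n_{j+1}}(P_j)\supset I_{\epsilon_{j+1}}$. So $p_{n_{j+1}}$ maps some compact subinterval $P_{j+1}\subset P_j$ onto $I_{\epsilon_{j+1}}$. For $p\in\bigcap_jP_j$, we have $p_{n_j}\in I_{\epsilon_j}$ for all $j$.

For large $n$, $p_n\in I_+$ implies $p_n,p_{n+1}<\frac54$, while $p_n\in I_-$ implies $p_n<\frac54<p_{n+1}$. By the equality cases of (14) and (15), each double step in a run of plus signs multiplies $V$ by $\rho_+^2+o(1)$. Each double step in a run of minus signs multiplies $Z$ by $\rho_-^2+o(1)$. Since $V_n\asymp Z_n\asymp\sigma_n$, each change of sign contributes only $O(1)$ to $\log\sigma_n$.

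Now choose the signs in blocks, the $i$-th block consisting of $i$ equal signs. There are $O(\sqrt n)$ changes of sign before time $n$. If $f_n$ is the proportion of the first $n$ steps spent in runs of plus signs, then

$$\frac1n\log\sigma_n=f_n\log\rho_++(1-f_n)\log\rho_-+o(1).$$

The block containing time $n$ has length $o(n)$. Hence the signs of the blocks can be chosen so that $\liminf f_n\le\limsup f_n$ are any prescribed numbers of $[0,1]$. This proves (b). □

The nondegeneracy conditions can be dispensed with if the weight stays slightly below $9$. The idea of shortening an extrapolation by a power of the step length comes from the accelerated Newton schemes of [8] and [9].

**Theorem 2.7.** *Assume only (I), and let $0<\theta<2\sqrt2-2$. In step $n$ of (2), use the weight $\alpha_n=9-\|u(x_n)\|^\theta$. If $\delta$ is small and $x_0\in K(\delta)$, then the sequence is well defined, converges to $x^*$, and*

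$$\lim_{n\to\infty}\frac{\|x_{n+1}-x^*\|}{\|x_n-x^*\|^{1+\theta}}=\frac{2^{-\theta}}{24}.$$

*Proof.* By (5), $u(x)=s\big(\frac12v+O(r+|s|)\big)$. Thus $a=\|u(x)\|^\theta\asymp|s|^\theta$ on $K(\delta)$, and (3) becomes

$$\frac{s^+}s=\big(1+O(r^2)\big)\Big(\frac a{24}+\frac{8-a}6\,\omega^2\Big)+O(|s|).\tag{17}$$

Since $\theta<1$, relations (17) and (4) give

$$C^{-1}|s|^\theta\le s^+/s\le C(|s|^\theta+r^4),\qquad r^+\le C|s|^{1-\theta}(r+|s|).$$

So $K(\delta)$ is invariant for small $\delta$, and $s_n,r_n\to0$.

The quantity $\chi=(r+|s|)^4/|s|^\theta$ satisfies

$$\chi^+\le C|s|^{4-4\theta-\theta^2}\chi+C|s^+|^{4-\theta}.$$

The restriction on $\theta$ says that $4-4\theta-\theta^2>0$. Hence $\chi_n\to0$, and so $\omega_n^2=o(|s_n|^\theta)$. The limit now follows from (17). □

**Remark.** At a regular root, $H_0$ and $H_1$ both have errors of order three. The weight $9$ and the weights of Theorem 2.7 therefore keep local cubic convergence there, and the type of the root need not be known in advance. They use the same evaluations and factorizations as Halley's method.

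If (I)–(III) hold and (IV) holds with $Q=W\setminus\{0\}$, we can classify all the sequences of Theorem 2.1(b) and (c). A sequence that enters $U(\delta)$ has its R-order in $[\rho_-,\rho_+]$. Any other eventually stays in the thin cusp $\|y\|\le s^2/\delta$, where (3) gives $s_{n+1}/s_n^2\to1$, so that it converges quadratically. We have not determined whether one value in $[\rho_-,\rho_+]$ is attained from almost every point of $U(\delta)$.

## 3. Example

Take

$$F(\xi,\zeta)=(\xi\zeta-1,\ \xi^3+3\zeta-4).$$

Its only real root is $x^*=(1,1)$, where the two curves are tangent. Condition (I) holds with $v=(1,-1)$ and $\phi=\frac1{12}(-3,1)$. The space $W$ is spanned by $e=(1,3)$, and

$$b(e,e)=-1,\qquad De=\tfrac12e,\qquad c=\tfrac12.$$

Thus (II)–(IV) hold, with $Q=W\setminus\{0\}$. The normalization $c=-6$ corresponds to the vector $-12v$.

For $x-x^*=t_1(1,-1)+t_2(1,3)$ we have $\omega=-t_2^2/(2t_1^2)$. Theorem 2.1(c) therefore applies in every direction outside the six lines

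$$t_1=0,\qquad t_2=0,\qquad t_2=\pm t_1,\qquad t_2=\pm\sqrt3\,t_1.$$

Table 1 collects what the theorems give for this system. Its first three rows are the weights compared in [3].

| Weight | Starting set | Convergence to $(1,1)$ |
|---|---|---|
| $\alpha=0$ (Chebyshev) | $K(\delta)$ | linear, ratio $3/8$ |
| $\alpha=1$ (Halley) | $K(\delta)$ | linear, ratio $1/3$ |
| $\alpha=3/2$ | $K(\delta)$ | linear, ratio $5/16$ |
| $\alpha=9$ | $U(\delta)$ | the R-orders fill $[\rho_-,\rho_+]$ |
| $\alpha_n$ with $\theta=4/5$ | $K(\delta)$ | Q-order $9/5$ |

*Table 1: Proved rates of iteration (2) at a singular root.*

For the constant weight $9$, some assumption beyond (I) is necessary. Take $F(s,y)=(\frac12s^2,\ y+y^2)$ and any small starting point with $s_0y_0\ne0$. The equations decouple, and one step gives $s_1=0$ and $y_1=-7y_0^3+O(y_0^4)\ne0$. So $x_1$ is not a root, $F'(x_1)$ is singular, and the iteration breaks down. Theorem 2.7 still applies to this system.
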